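# Limits of Linear Prediction for Accelerating First-Order Methods

Claude

*Autonomous unpublished manuscript*

***Abstract*—In this paper, we study how much acceleration the linear prediction scheme of Poon and Liang can deliver on affine iterations, such as Forward–Backward on a quadratic and Douglas–Rachford on two subspaces. We first show that no stationary, continuous, restarted rule based on the normalised Gram matrix of recent steps beats a fixed Chebyshev polynomial in the worst case. With fixed memory, the cost therefore remains linear in the condition number $\kappa$. For linear prediction with any fixed horizon, this persists up to logarithms from every start whose trajectory is not already nearly low-dimensional. We then show that varying the horizon alone removes the obstruction. On quadratics with step size $1/L$, a sufficiently large fixed memory and an explicit schedule with resets give cost $O(\kappa^{\alpha}\log(1/\varepsilon))$, with $\alpha$ arbitrarily close to the optimal value $1/2$.**

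## I. Introduction

Many splitting methods for non-smooth optimisation are fixed-point iterations

$$z_{k+1}=\mathcal F(z_k). \tag{I.1}$$

Poon and Liang [1], [2] observed that their trajectories settle onto lines or spirals. They proposed to fit a recurrence of order $q$ (the *memory*) to the latest steps, follow it for $s$ further steps (the *horizon*), and resume (I.1) from the predicted point. We ask how fast this loop can be, and whether a better fitting rule can make it faster.

The closest earlier results concern particular Krylov methods. For normal matrices, the worst case of one GMRES cycle is a polynomial minimax value [3], [4]. Restarted conjugate gradients and GMRES obey monotonicity laws that prevent superlinear convergence [5], [6], [7], and the question of limiting directions for restarted conjugate gradients was settled recently [8]. These arguments use the optimality of the cycle. Lower bounds for general stationary methods in [9] assume coefficients that do not depend on the iterates. For Anderson acceleration, [10] gives a minimax bound with full memory, and [11] gives examples where a sliding window gains nothing.

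Our first lower bound allows coefficients that depend on the iterates and requires no optimality. It comes from an equilibrium argument in the manner of Nash [12]. Our second lower bound extends the monotonicity of [5]–[7] to linear prediction, uniformly in the horizon. Section IV shows that a non-stationary horizon escapes both bounds. Proofs are collected in the appendix.

## II. Linear prediction on affine iterations

Throughout, arithmetic is exact and

$$\mathcal F(z)=z^\star+M(z-z^\star),\qquad M\in\mathbb R^{n\times n}\text{ normal},\quad \|M\|<1. \tag{II.1}$$

This contains both types of trajectory in [1].

- **Forward–Backward (FB).** Let the non-smooth term be zero, the smooth term be a quadratic with Hessian spectrum in $[L/\kappa,L]$, $\kappa>1$, and the step size be $1/L$. Then $A\stackrel{\text{def}}{=}\mathrm{Id}-M$ is symmetric with spectrum in $[1/\kappa,1]$.
- **Douglas–Rachford (DR).** For two lines in the plane at angle $\theta\in\,]0,\pi/2]$, $M$ is $\cos\theta$ times a rotation by $\pm\theta$ [13]. Direct sums give pairs of subspaces with eigenvalues $\cos\theta_j\,e^{\pm i\theta_j}$. The Friedrichs angle is $\omega=\min_j\theta_j$.

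Starting from a point $y$, write $z_0=y$, $v_i=z_i-z_{i-1}$, $e=y-z^\star$ and $r=v_1$. We use the scheme of [1] with each cycle started afresh from the last prediction, so the jump itself is not stored.

> **Algorithm 1: One cycle of linear prediction**
>
> **Input:** $y$, memory $q\ge2$, horizon $s\ge0$.
>
> - Compute $z_1,\dots,z_{q+1}$ by (I.1).
> - Choose $c\in\mathbb R^q$ minimising $\|v_{q+1}-[v_q,\dots,v_1]c\|$. Let $C$ have first column $c$, followed by the first $q-1$ columns of $\mathrm{Id}_q$.
> - Return $y^+=z_{q+1}+[v_{q+1},\dots,v_2]\sum_{i=1}^sC^i_{:,1}$.

The value $s=0$ means no prediction. The value $s=\infty$ is understood as a limit, and gives minimal polynomial extrapolation followed by one step. Successive cycles produce $y_k$, $e_k$ and $r_k$.

**Lemma II.1.** *Let $N=q+s$. Among real monic polynomials of degree $q$, there is a minimiser $p$ of $\|p(M)r\|$ whose roots lie in the convex hull of the spectrum of $M$. Moreover,*

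$$e^+=MH(M)e,\qquad r^+=MH(M)r,$$

*where $H$ is the remainder of $\lambda^N$ modulo $(\lambda-1)p(\lambda)$, and $H=p/p(1)$ if $s=\infty$. The map $y\mapsto y^+$ is continuous.*

## III. Lower bounds for stationary prediction

### A. Arbitrary fitting rules

A *stationary scheme of length $d$* iterates a map

$$\mathcal G(y)=y+\sum_{i=1}^dc_i(\Gamma)v_i,\qquad \Gamma\stackrel{\text{def}}{=}\big(\langle v_i,v_j\rangle/\|v_1\|^2\big)_{i,j\le d},$$

with $\mathcal G(z^\star)=z^\star$. The rule may thus use all angles and length ratios in the cycle. The real functions $c_i$ are arbitrary, and may be tuned to $M$. The scheme is *continuous* if $\mathcal G$ is continuous away from $z^\star$. By Lemma II.1, Algorithm 1 is such a scheme with $d=q+1$.

Each cycle multiplies the error by $P(M)$, for a real polynomial with $\deg P\le d$ and $P(1)=1$. Let $\mathcal P$ be the set of polynomials that the scheme uses.

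**Theorem III.1.** *For every iteration (II.1) and every continuous stationary scheme, there exist $y_0\ne z^\star$ and $\rho\ge\inf_{P\in\mathcal P}\|P(M)\|$ such that*

$$\|e_k\|=\rho^k\|e_0\|\quad\text{for all }k\ge1.$$

Let $T_d$ be the Chebyshev polynomial of degree $d$.

**Corollary III.2.** *The best worst-case rate per cycle among continuous stationary schemes of length $d$ is exactly*

$$\frac1{T_d\big(\frac{\kappa+1}{\kappa-1}\big)}\quad\text{for FB},\qquad\qquad \frac1{T_d(\sec\omega)}\quad\text{for DR with }\omega<\pi/2.$$

*Constant coefficients attain these rates. In each case, one problem of dimension at most $d+2$ gives the lower bound for all schemes.*

Since $T_d(1+x)\le e^{d^2x}$ for $x\ge0$, reaching $\|e_k\|\le\varepsilon\|e_0\|$ for FB takes at least $\frac{\kappa-1}{2d}\log(1/\varepsilon)$ evaluations in the worst case.

For polyhedral DR and $q=3$, it is stated in [1] that prediction at step $k$ reduces the error by a factor $O(\sigma^k)$, with $\sigma<1$. Such an estimate cannot hold in general once predictions are fed back. Two distinct principal angles in $]0,\pi/2[$ give four non-zero eigenvalues. Then $\|MH(M)\|$ is bounded away from zero over polynomials of degree at most three with $H(1)=1$, and Theorem III.1 gives $\rho>0$.

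**Remark (continuity is necessary).** A discontinuous rule can store a counter in the iterate. Consider FB with $d=3$. Let $K=\lceil\sqrt\kappa\,\rceil$, and choose Chebyshev step sizes $t_j$, $j\in\mathbb Z/K\mathbb Z$, with $|\prod_j(1-t_ja)|\le1/3$ on $[1/\kappa,1]$. Partition $\mathbb R$ into $K$ dense sets $D_j$.

The matrix $\Gamma$ determines the Rayleigh quotient $\chi(t)$ of $A$ at $(\mathrm{Id}-tA)r$. If $r$ is an eigenvector, jump to $z^\star$. Otherwise $\chi$ is a non-constant rational function, because $\chi'(0)<0$. When $\chi(0)\in D_j$, move to $y+tr$, with $t$ close to $t_j$ and $\chi(t)\in D_{j+1}$. For a small enough tolerance, every $K$ cycles halve the error.

### B. Algorithm 1 with a fixed horizon

Let $\rho(q,s,\kappa)$ be the supremum of $\limsup_k\|e_k\|^{1/k}$ for Algorithm 1, over all FB problems of Section II and all starts.

**Theorem III.3.** *For $q\ge2$, $0\le s\le\infty$ and $\kappa\ge2q^2$,*

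$$\frac{\min\{q^2,q+s\}}{6\kappa}\le1-\rho(q,s,\kappa)\le\frac{6\min\{q^2,q+s\}}{\kappa}.$$

Horizons beyond $q^2$ therefore gain only a constant factor in the worst case. The next result shows that slow convergence does not depend on a special start.

**Theorem III.4.** *Fix $q\ge2$ and $\eta\in\,]0,1[$. There is $c=c(q,\eta)>0$ with the following property. Suppose that the plain iteration (II.1) from $y_0\ne z^\star$ satisfies*

$$\operatorname{dist}\big(v_{2q+2},\operatorname{span}\{v_1,\dots,v_{2q+1}\}\big)\ge\eta\|v_1\|. \tag{III.1}$$

*For $\kappa\ge2$, let $\Pi$ be the spectral projector of $M$ for $\{\operatorname{Re}\lambda\ge1-1/\kappa\}$. Then Algorithm 1, with any fixed horizon, satisfies*

$$\|\Pi e_k\|\ge\tfrac12\|\Pi e_0\|\qquad\text{for all }k\le c\kappa/(\log\kappa)^\nu.$$

*Here $\nu=q$ in general, $\nu=1$ for FB, and $\nu=0$ if $s=\infty$.*

The constant does not depend on $M$, on the dimension or on the horizon. This gives an average-case bound for Gaussian matrices.

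**Corollary III.5.** *Let $B$ be an $n\times n$ standard Gaussian matrix. Apply FB to $\frac12\|B(x-z^\star)\|^2$ with $L=\|B\|^2$ and deterministic $y_0\ne z^\star$. Fix $q\ge2$ and $\varepsilon\in\,]0,1/4]$. With probability tending to one as $n\to\infty$, and simultaneously for all fixed horizons, Algorithm 1 needs at least $c_q\varepsilon^{-4}/\log(1/\varepsilon)$ cycles to reach $\|e_k\|\le\varepsilon\|e_0\|$, where $c_q>0$. Plain FB needs $O(\varepsilon^{-4})$ steps.*

## IV. Acceleration via varying horizons

It is classical that time-varying step sizes accelerate gradient descent on quadratics [14]. In Algorithm 1, however, the polynomial is chosen by the least squares fit, and the horizon controls it only indirectly. We show that this control is enough. The recursive schedule is in the spirit of telescopic projective integration [15] and silver step sizes [16].

For large $q$, set

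$$m=q-2,\qquad Q=2q+3,\qquad \ell=20Q,$$

and let $\Lambda=2^b$ be the largest power of two not exceeding $m^2/(20\log m)$. Let $[i]$ denote one cycle with horizon $\max\{0,2^{i-3}-q\}$. Define lists of cycles, executed from left to right, by

$$S_i=W_{i-b}\,[i],\qquad W_j=S_j^{\ell}\,S_{j-1}^{2\ell}\cdots S_0^{(j+1)\ell}.$$

Powers denote repetition, and $W_j$ is empty for $j<0$. The sweep $W_{i-b}$ suppresses the fast modes that would otherwise dominate the fit in $[i]$.

> **Algorithm 2: Linear prediction with scheduled horizons**
>
> **Repeat:**
>
> - Record the current residual norm.
> - Run $S_0^\ell S_1^\ell S_2^\ell\cdots$ until a cycle ends with at most half that residual norm.

**Theorem IV.1.** *There is an absolute constant $q_0$ such that the following holds for $q\ge q_0$. On every FB problem of Section II, from every start and for every $\varepsilon\in\,]0,1[$, Algorithm 2 reaches $\|r\|\le\varepsilon\|r_0\|$ within*

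$$7\ell\,\kappa^{\alpha_q}\lceil\log_2(1/\varepsilon)\rceil\ \text{ cycles},\qquad \alpha_q\stackrel{\text{def}}{=}\frac{\log(24\ell)}{\log\Lambda}=\frac12+O\Big(\frac{\log\log q}{\log q}\Big).$$

The schedule does not use $\kappa$. No Krylov method has an exponent below $1/2$ in unrestricted dimension [17], while every fixed horizon has exponent $1$ by Theorem III.3. The theorem concerns exponents: it requires a large memory and makes no claim for the value $q=4$ used in [1].

## Appendix

### A. Proof of Lemma II.1, and an interpolation bound

Put $p(\lambda)=\lambda^q-\sum_ic_i\lambda^{q-i}$. Since $v_i=M^{i-1}r$, the fit minimises $\|p(M)r\|$. The matrix $C$ represents multiplication by $\lambda$ modulo $p$ in the basis $\lambda^{q-1},\dots,1$. Hence

$$y^+=z_1+M\hat\varphi(M)r,\qquad \hat\varphi=\Big(\sum_{j<N}\lambda^j\Big)\bmod p.$$

As $r=(M-\mathrm{Id})e$, the stated formulas follow with $H=1+(\lambda-1)\hat\varphi$.

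If the minimum is zero, then $H(M)e=M^Ne$ for every minimiser, and we choose one with roots in the spectrum. Otherwise $p$ is unique. For a root $\theta$, put $x=(p/(\lambda-\theta))(M)r\ne0$. The normal equations give

$$(M-\theta)x=p(M)r\perp x. \tag{A.1}$$

Thus $\theta$ is a Rayleigh quotient of $M$, and lies in the convex hull of the spectrum. In particular $|\theta|<1$, so $H\to p/p(1)$ as $s\to\infty$.

For continuity, take a convergent sequence of inputs. Their polynomials $p$ lie in a compact set, and every limit polynomial is a minimiser for the limiting input. Since $H$ depends continuously on $p$, and the output does not depend on the choice of minimiser, the outputs converge. ∎

For FB we use the variable $a=1-\lambda$. Write

$$f(a)=(1-a)^N,\qquad \varphi=(1-f)/a,\qquad H=1-a\hat\varphi.$$

Here $\hat\varphi$ interpolates $\varphi$ at the points $\beta_i=1-\theta_i\in\,]0,1]$, where $\theta_i$ are the roots of $p$. Let $\mu$ be the spectral measure of $A$ for the vector $r$. Gaussian quadrature gives a positive measure $\hat\mu$ on the $\beta_i$ with the same moments as $\mu$ up to degree $2q-1$. If the fit is exact, take $\hat\mu=\mu$.

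**Lemma A.1.** *For FB with finite $N$, let $0\le a\le\sigma\le1$ and $j=\#\{i:\beta_i\le\sigma\}$. Then*

$$|H(a)-f(a)|\le Na\,\frac{(N\sigma)^j}{(j+1)!}.$$

*In particular, $|H(a)-f(a)|\le Na\max\{1,Na\}^q$ on $[0,1]$.*

*Proof.* The case $N=q$ is trivial. Otherwise, with $h_k$ the complete homogeneous symmetric polynomial, the interpolation remainder is

$$|H(a)-f(a)|=a\prod_i|\beta_i-a|\;h_{N-q-1}(1,1-a,\theta_1,\dots,\theta_q).$$

For a list $Z$ of non-negative numbers, $h_k(1,Z)$ is non-decreasing in $k$. Expanding in powers of $\theta\in[0,1]$ gives $(1-\theta)h_k(1,Z,\theta)\le h_k(1,Z)$. This removes every node with $\beta_i>\sigma$, together with its factor $|\beta_i-a|\le1-\theta_i$.

Each of the other $j$ factors is at most $\sigma$. The remaining symmetric polynomial has $j+2$ arguments in $[0,1]$, so it is at most $\binom{N-q+j}{j+1}\le N^{j+1}/(j+1)!$. For the last assertion take $\sigma=a$. ∎

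### B. Proofs for Section III

*Proof of Theorem III.1.* Decompose $\mathbb R^n$ orthogonally into the real spectral subspaces $E_j$ belonging to $\{\lambda_j,\bar\lambda_j\}$. For real $P$ and $x\in E_j$, normality gives $\|P(M)x\|=|P(\lambda_j)|\|x\|$.

Let $w_j$ be the fraction of $\|e\|^2$ in $E_j$. By polarisation, $\Gamma$ depends only on $w$, so the cycle polynomial is a function $P_w$ of $w$. Put $\phi_j(w)=|P_w(\lambda_j)|$. Evaluating $\mathcal G$ at $z^\star+\sum_j\sqrt{w_j}\,u_j$, for fixed unit vectors $u_j\in E_j$, shows that $\phi_j$ is continuous wherever $w_j>0$.

For small $\epsilon>0$, let $\Delta_\epsilon=\{w:\sum_j w_j=1,\ w_j\ge\epsilon\}$. By Brouwer's theorem, the map

$$w\mapsto\operatorname{Proj}_{\Delta_\epsilon}\big(w+\phi(w)\big)$$

has a fixed point $w^\epsilon$ in $\Delta_\epsilon$. This point maximises $\langle\phi(w^\epsilon),\cdot\rangle$ over $\Delta_\epsilon$. Consequently,

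$$w_j^\epsilon>\epsilon\quad\Longrightarrow\quad\phi_j(w^\epsilon)=\max_i\phi_i(w^\epsilon)=\|P_{w^\epsilon}(M)\|.$$

Let $w^\epsilon\to w^*$ along a sequence $\epsilon\to0$. By continuity, $\phi_j(w^*)$ takes one common value $\rho\ge\inf_{\mathcal P}\|P(M)\|$ on the support of $w^*$. Start from an error with weights $w^*$. A cycle multiplies the norm of each component by $\rho$. If $\rho>0$ the weights are reproduced, and if $\rho=0$ the error vanishes. ∎

*Proof of Corollary III.2.* We use the standard extremal property of $T_d$. A real polynomial of degree at most $d$, bounded by $1$ in modulus at the points $\cos(j\pi/d)$, $0\le j\le d$, has modulus at most $T_d(x)$ at every $x>1$.

For FB, let the spectrum of $A$ be these points mapped affinely onto $[1/\kappa,1]$. Theorem III.1 gives the lower bound, and the rescaled Chebyshev polynomial attains it on the whole interval.

For DR, choose angles with $\cos\theta_j=\cos\omega\cos(j\pi/d)$, $0\le j\le d/2$. With $\lambda=\cos\theta\,e^{i\theta}=(1+e^{2i\theta})/2$, the function $\operatorname{Re}(e^{-id\theta}P(\lambda))$ is a polynomial in $\cos\theta$. It has degree at most $d$, the parity of $d$, and value $1$ at $\cos\theta=1$. The extremal property therefore gives $\|P(M)\|\ge1/T_d(\sec\omega)$. Conversely,

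$$e^{id\theta}\,T_d(\cos\theta/\cos\omega)\big/T_d(\sec\omega)$$

is a real polynomial of degree $d$ in $e^{2i\theta}=2\lambda-1$. It equals $1$ at $\lambda=1$, and has modulus at most $1/T_d(\sec\omega)$ for $\omega\le|\theta|\le\pi/2$. ∎

*Proof of Theorem III.3.* Corollary III.2 gives $1-\rho\le2(q+1)^2/(\kappa-1)\le6q^2/\kappa$. For finite $s$, a start on an eigenvector with $a=1/\kappa$ is predicted exactly, so $1-\rho\le(N+1)/\kappa$. This proves the right inequality.

For the left one, let $E(e)=\langle e,Ae\rangle=\int a^{-1}d\mu$. The factor $M$ does not increase $E$. Quadrature and $1-e^{-x}\ge x/(1+x)$ give

$$E(e)-E(e^+)\ge\int(2\hat\varphi-a\hat\varphi^2)\,d\mu=\int\frac{1-(1-a)^{2N}}a\,d\hat\mu\ge\int\frac{d\hat\mu}{a+1/(2N)}.$$

For every polynomial $\psi$ of degree less than $q$, completing the square and using quadrature again bounds the last integral below by

$$\int\Big(2\psi-\big(a+\tfrac1{2N}\big)\psi^2\Big)d\mu.$$

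Let $P_0$ be the Chebyshev polynomial of degree $q$ for $[1/\kappa,1]$, normalised by $P_0(0)=1$, and let $\psi_0=(1-P_0)/a$. On $[0,1]$ we have $|P_0|\le1$, so $a\psi_0\le2$, and Markov's inequality gives $0\le\psi_0\le2q^2$.

Take $\psi=\psi_0/(2+q^2/N)$. The integrand is then at least $\psi$. On $[1/\kappa,1]$,

$$1-P_0\ge1-(1+2q^2/\kappa)^{-1}\ge q^2/\kappa.$$

Hence $E(e^+)\le\big(1-\min\{q^2,N\}/(3\kappa)\big)E(e)$. Taking square roots finishes the proof. ∎

*Proof of Theorem III.4.* Constants $C_i$ depend only on $q$ and $\eta$. Write $p_k,H_k$ for the polynomials of the cycle that starts at $y_k$.

*Step 1: a poor fit keeps the roots away from the unit circle.* Suppose $\|p(M)r\|\ge\frac\eta2\|r\|$. By (A.1), every root satisfies

$$\|p(M)r\|^2=\|Mx\|^2-|\theta|^2\|x\|^2\le(1-|\theta|^2)4^{q-1}\|r\|^2.$$

So $|\theta|\le1-\delta$, where $\delta=\eta^2/(2\cdot4^q)$. Hermite's interpolation formula gives

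$$H(\lambda)=\frac{p(\lambda)}{p(1)}+\frac{\lambda-1}{2\pi i}\oint_{|z|=1-\delta/2}\frac{z^N}{(z-1)p(z)}\,\frac{p(z)-p(\lambda)}{z-\lambda}\,dz.$$

Therefore, on the closed unit disc,

$$|p(1)H-p|\le\epsilon\stackrel{\text{def}}{=}C_1e^{-N\delta/2}, \tag{B.1}$$

with $\epsilon=0$ if $s=\infty$.

*Step 2: the fit remains poor.* For $k\ge1$, let $u_k$ be the unit vector along $H_{k-1}(M)r_{k-1}$. Then $r_k$ is a multiple of $Mu_k$. Put $g_k=\|p_k(M)Mu_k\|\le1$. Step 1 applies to cycle $k$ whenever $g_k\ge\eta/2$.

Condition (III.1) says that $\|U(M)r_0\|\ge\eta\|r_0\|$ for every real monic $U$ of degree $2q+1$. Taking $U=\lambda^{q+1}p_0$ shows that Step 1 applies to cycle $0$. Taking $U=\lambda p_0p_1$, and using (B.1) and $\|p_1(M)\|\le2^q$, gives

$$g_1\ge\frac{\eta-2^q\epsilon}{1+\epsilon}.$$

For any real monic $\tilde p$ of degree $q$, the normal equations and normality of $M$ give

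$$g_k^2=\langle p_k(M)Mu_k,\ \tilde p(M)Mu_k\rangle\le\|\tilde p(M)Mp_k(M)Mu_k\|.$$

If $g_k\ge\eta/2$, then $u_{k+1}$ is parallel to $p_k(M)Mu_k+\xi$ with $\|\xi\|\le\epsilon$. Taking $\tilde p=p_{k+1}$, we get

$$g_{k+1}\ge\frac{g_k^2-2^q\epsilon}{g_k+\epsilon}\ge g_k-\frac{2^{q+2}\epsilon}\eta.$$

By induction, $g_k\ge\eta/2$ as long as $k\epsilon\le\eta^2/2^{q+3}$. The same estimates, with $\lambda^q$ in place of the next polynomial, show that no residual vanishes in this range.

Thus, if $N\ge C_2\log\kappa$, Step 1 applies for all $k\le\kappa$, and $|H_k|\le C_3$ on the unit disc. If $N<C_2\log\kappa$, Newton's interpolation formula instead gives, for all $k$,

$$|H_k|\le\sum_{j\le q}\binom Nj2^j\le C_4(\log\kappa)^q\quad\text{on the unit disc}.$$

*Step 3: slow modes.* Let $P$ be real of degree at most $d=q+1$, with $P(1)=1$ and $|P|\le K$ on the unit disc. Bernstein's inequality gives $|P'|\le dK$ and $|P''|\le d^2K$ there. Since $P'(1)$ is real and $|1-\lambda|^2\le2(1-\operatorname{Re}\lambda)$, Taylor's formula gives

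$$|P(\lambda)|\ge\operatorname{Re}P(\lambda)\ge1-2d^2K(1-\operatorname{Re}\lambda).$$

Apply this to $P=\lambda H_k$ and multiply over the cycles. This proves the cases $\nu=q$ and $\nu=0$. For FB with $N<C_2\log\kappa$, Lemma A.1 gives $|(1-a)H_k(a)|\ge1-(2N+1)a$, which proves the case $\nu=1$. ∎

*Proof of Corollary III.5.* We have $\|B\|^2/n\to4$ in probability. By the Marchenko–Pastur law, the eigenvalue distribution of $A=B^TB/\|B\|^2$ converges weakly in probability to the density $\frac2\pi\sqrt{(1-a)/a}$ on $]0,1[$. Both facts can be found in [18].

By rotation invariance, the coordinates of $e_0/\|e_0\|$ in an eigenbasis may be taken uniform on the sphere and independent of the eigenvalues. Each moment of its spectral measure then differs from the corresponding normalised trace by a centred variable of variance $O(1/n)$. So this measure has the same limit.

The squared ratio in (III.1) is a quotient of Gram determinants built from finitely many of these moments. It converges to a positive constant, because the limit measure has infinite support. Thus (III.1) holds with some $\eta(q)>0$, with probability tending to one.

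The limit measure gives $[0,25\varepsilon^4]$ mass greater than $5\varepsilon^2$. Apply Theorem III.4 with $\kappa=1/(25\varepsilon^4)$. For plain FB, the limiting squared relative error after $k$ steps is at most $\int_0^1e^{-2ka}a^{-1/2}da=O(k^{-1/2})$. ∎

### C. Proof of Theorem IV.1

We take $q$ sufficiently large throughout. The first lemma adapts the usual Lanczos error argument [19] to a spectrum with a small tail. It uses the random walk expansion in Chebyshev polynomials from [20].

**Lemma C.1.** *Consider a cycle with finite $N$ and residual $r$, and let $\tau=\Lambda/(8N)$. Then*

$$\|(\varphi-\hat\varphi)(A)r\|\le4m^{-10}N^2\,\big\|A\big(\mathrm{Id}+(A/\tau)^m\big)r\big\|.$$

*Proof.* Put $\zeta=\min\{1,8\tau\}$, so that $N\zeta\le\Lambda$. For $i\le N$, let $Y$ be a sum of $i$ independent variables, each equal to $1$ or $-1$ with probability $\zeta/4$ apiece, and to $0$ otherwise. The characteristic function of $Y$ gives the polynomial identity

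$$(1-a)^i=\mathbb E\,T_{|Y|}(1-2a/\zeta).$$

Let $\psi_i$ be this expectation restricted to $|Y|\le m$.

On $[0,\zeta]$, the error is at most $\mathbb P(|Y|>m)$. We have $\mathbb Ee^{tY}\le e^{\Lambda t^2/2}$ for $|t|\le1$. Taking $t=m/\Lambda\le1$ bounds this probability by $2e^{-m^2/(2\Lambda)}\le2m^{-10}$.

If $\zeta<a\le1$, then $\zeta=8\tau$, and both $(1-a)^i$ and $|\psi_i(a)|$ are at most $(4a/\zeta)^m=2^{-m}(a/\tau)^m$. Hence, on all of $[0,1]$,

$$|(1-a)^i-\psi_i(a)|\le2m^{-10}\big(1+(a/\tau)^m\big).$$

Now $\varphi=N-a\sum_{0\le i<j<N}(1-a)^i$. Replacing each power by $\psi_i$ gives a polynomial $\psi$ of degree at most $q-1$ with

$$|\varphi-\psi|\le\Omega\stackrel{\text{def}}{=}2m^{-10}N^2a\big(1+(a/\tau)^m\big)\quad\text{on }[0,1].$$

Both $(\hat\varphi-\psi)^2$ and $\Omega^2$ have degree at most $2q-2$. By quadrature,

$$\int(\hat\varphi-\psi)^2d\mu=\int(\varphi-\psi)^2d\hat\mu\le\int\Omega^2d\hat\mu=\int\Omega^2d\mu.$$

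The triangle inequality concludes the proof. ∎

It suffices to bound the time between two resets. Normalise the recorded residual norm to $1$, and assume for contradiction that no reset occurs. Every cycle then starts with residual norm above $1/2$.

Put $\sigma_i=2^{-i}$, $\delta=10^{-3}$ and $X(r)=\|Ar\|$. Write $X_{>\sigma}$ for the same quantity restricted to eigenvalues above $\sigma$.

**Lemma C.2.** *Suppose $S_i$ starts from a residual $r$ with $X(r)\le\sigma_i/4$, and ends at $r'$. Then:*

*(a) the norm of each component with eigenvalue $a\le\sigma_i$ is multiplied by at most $e^{-a/(10\sigma_i)}$;*

*(b) $X_{>\sigma_i}(r')\le0.9\,X_{>\sigma_i}(r)+\delta X(r)$.*

*Proof.* We use strong induction on $i$.

*Step 1: repetition.* Suppose the lemma holds at level $l$, and apply $S_l$ repeatedly from a residual with $X=X_0\le\sigma_l/8$. By induction on the number $k$ of repetitions, $X_{>\sigma_l}$ is at most $0.9^k$ times its initial value plus $20\delta X_0$. Also $X\le1.02X_0$, so the lemma remains applicable. Since $\ell\ge100$,

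$$X_{>\sigma_l}\le X_0/32\quad\text{after any }k\ge\ell\text{ repetitions}. \tag{C.1}$$

*Step 2: the sweep.* Write $\sigma=\sigma_i$, $j=i-b$ and $\tau=\Lambda\sigma$. Let $w$ be the residual after $W_j$. We claim that no component with eigenvalue at most $\tau$ has grown, and that

$$X_{>\tau}\big((A/\tau)^Qw\big)\le\tfrac\delta2X(r). \tag{C.2}$$

For $j<0$ this is trivial, as $\tau>1$. Otherwise $\tau=\sigma_j$, and $W_j$ consists of phases $l=j,\dots,0$. We show that each phase starts with $X\le2X(r)$. This is at most $\sigma_l/8$, so Step 1 applies to that phase.

By (a), components in $[0,\sigma_j]$ do not grow in any phase. Phase $l$ multiplies those in $]\sigma_l/2,\sigma_l]$ by at most $e^{-(j-l+1)Q}$, and later phases do not increase them. Together with (C.1), this bounds $X$ at the end of phase $l$ by

$$X(r)+2X(r)\sum_{t\ge2}e^{-tQ}+\tfrac1{16}X(r)\le2X(r),$$

as required. At the end of the sweep, the left side of (C.2) is at most

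$$2X(r)\sum_{t\ge1}2^{tQ}e^{-(t+1)Q}\le2e^{-Q}X(r).$$

This proves the claim.

*Step 3: slow components in the last cycle.* If $2^{i-3}\le q$, the cycle $[i]$ multiplies components by $(1-a)^{q+1}\le e^{-a/(8\sigma)}$. Both (a) and (b) then follow from Step 2.

Otherwise $N=1/(8\sigma)$. By Step 2, $X(w)\le2X(r)\le\sigma/2$. Since $\hat\mu$ and $\mu$ have the same mass and mean, and $\|w\|>1/2$, the smallest node is at most $X(w)/\|w\|\le\sigma$. For $a\le\sigma$, Lemma A.1 gives $|H-f|\le Na/16$, while $1-Na\le f\le1-\frac{15}{16}Na$. Thus

$$0\le H(a)\le1-\tfrac78Na\le e^{-a/(10\sigma)},$$

which proves (a).

*Step 4: fast components in the last cycle.* On $]\sigma,1]$ we have $f\le e^{-1/8}<0.9$. By Step 2, $X_{>\sigma}(w)\le X_{>\sigma}(r)+\frac\delta2X(r)$. For (b), it remains to show that

$$X\big((H-f)(A)w\big)\le\tfrac\delta2X(r).$$

For $a>\Lambda\tau$, we have $\max\{1,Na\}\le(a/\tau)^2$. Lemma A.1 gives $|H-f|\le(a/\tau)^{2q+2}\le\Lambda^{-1}(a/\tau)^Q$. By (C.2), these eigenvalues contribute at most $\frac\delta4X(r)$.

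For $a\le\Lambda\tau=\Lambda^2\sigma$, use $a(H-f)=a^2(\varphi-\hat\varphi)$. Step 2 gives $\|A(\mathrm{Id}+(A/\tau)^m)w\|\le3X(r)$. By Lemma C.1 and $\Lambda\le m^2$, these eigenvalues contribute at most

$$12\Lambda^4(N\sigma)^2m^{-10}X(r)\le m^{-2}X(r)\le\tfrac\delta4X(r).\qquad∎$$

*Conclusion.* Call $S_i^\ell$ stage $i$ of Algorithm 2. We claim that each stage $i\ge1$ starts with $X\le\sigma_i/8$. Stage $0$ consists of plain steps, and ends with $X\le\max_{[0,1]}a(1-a)^\ell\le1/16$.

Assume the claim for stage $i$. No earlier stage has increased the components in $[0,\sigma_i]$, so their total norm is at most $1$. By Lemma C.2(a) and (C.1), the stage ends with

$$X\le\max_{a\ge0}ae^{-\ell a/(10\sigma_i)}+\frac{\sigma_i}{256}\le\frac{4\sigma_i}\ell+\frac{\sigma_i}{256}\le\frac{\sigma_{i+1}}8.$$

This proves the claim. At the start of stage $I=\lceil\log_2\kappa\rceil$ we get $\|r\|\le\kappa X(r)\le1/8$, a contradiction. So a reset occurs within the first $I$ stages.

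It remains to count cycles. Let $\alpha=\alpha_q$, so that $\Lambda^\alpha=24\ell$ and $\alpha\ge1/2$. Then $\sum_{t\ge0}(t+1)2^{-\alpha t}\le12$. Induction gives $|S_i|\le2\cdot2^{\alpha i}$, because

$$|S_i|=1+\ell\sum_{t=0}^{i-b}(t+1)|S_{i-b-t}|\le1+24\ell\Lambda^{-\alpha}2^{\alpha i}=1+2^{\alpha i}.$$

The first $I$ stages therefore contain at most $2\ell\sum_{i<I}2^{\alpha i}\le7\ell\kappa^\alpha$ cycles. ∎
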